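# Reproducing Leave-One-Out with a Bounded Number of Folds for Kernel Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**—Leave-one-out (LOO) cross-validation involves $n$ models, while $t$-fold cross-validation involves $t$, usually on random folds. We show that, for the square loss, suitable folds make the two procedures agree with $t$ independent of $n$. Take any inputs, any kernel bounded by one, and any $t\le n$ above an absolute constant. There is a split into $t$ folds of size at most $\lceil 2n/t\rceil$ whose held-out residuals equal the LOO residuals up to relative Euclidean error $O(1/\sqrt t)$. The same split works for all label vectors and all regularization parameters $\lambda\ge1/n$. The rate is optimal, and random folds can require $t$ of order $n$ for this guarantee. For the Gaussian kernel, one split also serves all bandwidths, at the price of a factor $\log t\log n$. The proofs rest on new paving theorems for infinite families of matrices, built on the solution of the Kadison–Singer problem. In particular, every chain of positive contractions can be paved by one partition whose number of parts depends only on the accuracy. The bounds that are free of $n$ are existence results. A randomized polynomial-time construction loses further logarithms.

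**Index Terms**—Cross-validation, fold design, kernel methods, matrix paving, Kadison–Singer problem, Bouligand influence function

## 1 Introduction

Cross-validation (CV) scores a model on points that were withheld from training. Its most thorough form, LOO, withholds one point at a time. The cheaper $t$-fold form withholds a whole fold, so its answer depends on which points happen to leave together.

For kernel ridge regression (KRR) and the least squares SVM (LSSVM), one split is typically reused for many kernels, regularization parameters and response vectors. Some of these may be chosen after the split has been seen. We would therefore like a split that is reliable for all of them.

Liu et al. [1] approximate $t$-fold CV from a single fit, by expanding the estimator in Bouligand influence functions (BIFs) in the direction of each fold. They take the split to be random. For the square loss, their series is governed by the diagonal blocks that the folds cut out of the hat matrix. The same blocks determine the gap between $t$-fold CV and LOO. This suggests choosing the folds, and asking how few are needed to recover LOO whatever the labels and the regularization.

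We prove that order $\eta^{-2}$ folds are sufficient, and in the worst case necessary, for relative accuracy $\eta$. This holds for bounded kernels and $\lambda$ at least a constant multiple of $1/n$, which is the range of $\lambda$ used in [1]. Nothing is assumed about the distribution of the data.

### 1.1 Related Work

#### 1.1.1 Approximate CV and the Choice of Folds

Exact deletion formulas for the square loss appear in [2], [3]. Approximations from a single fit are studied in [1], [4], [5]. The statistical error of $t$-fold CV on independent data is studied in [6], [7].

Splits have been designed to match distributions [8] and to reduce the variance of cross-fitting under dependence [9]. To our knowledge, no earlier design guarantees agreement with LOO for all labels.

#### 1.1.2 Matrix Paving

Anderson [10] asked whether every zero-diagonal contraction can be split into a bounded number of principal blocks of small norm. Marcus, Spielman and Srivastava [11] proved this and thereby solved the Kadison–Singer problem. Ravichandran and Srivastava [12] showed that $O(k/\varepsilon^2)$ parts pave $k$ matrices at once, and that the linear dependence on $k$ is necessary in general.

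Given our reduction in Lemma 1, their theorem handles one kernel and one $\lambda$. With interpolation it handles the path of a bounded kernel, up to logarithms in $t$. The sharp rate, arbitrary ordered models and all Gaussian bandwidths call for bounds that do not count the matrices. We supply such bounds.

Several ingredients come from earlier work:

- local search to reduce row weights [13];
- monotonicity of the largest root of the mixed characteristic polynomial, used for selection problems in [14];
- paving outside a small projection, studied by Popa and Vaes [15];
- Cuculescu's maximal inequality [16];
- the dyadic decomposition of Rademacher and Menshov.

### 1.2 Contributions

1) For bounded kernels and $\lambda\gtrsim1/n$, one split reproduces LOO for all labels with error $O(t^{-1/2})$ (Theorem 1). This rate is optimal (Theorem 6).
2) We pave an infinite family of matrices at the rate $t^{-1/2}$, under a norm bound and a row-wise condition (Theorem 2). This contains the bound of [12] for real symmetric matrices, up to the constant.
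3) We pave an arbitrary chain of positive contractions, with a bound independent of its length and dimension (Theorem 3). This gives one split for any ordered family of least squares models whose leverages stay away from one (Theorem 5).
4) For the Gaussian kernel in any dimension and $\lambda\gtrsim1/n$, polylogarithmically many folds serve all bandwidths. They can be found in randomized polynomial time (Theorem 4).
5) On the folds of Theorem 1, the BIF series of [1] converges geometrically, at a rate independent of $n$ (Corollary 1).

These results concern what few folds can achieve. We claim no speed-up over the closed-form LOO formula, and our constants are large.

### 1.3 Outlines

Section 2 fixes notation and lists the cited tools. Section 3 reduces fold design to paving and states the main theorem. Section 4 gives the paving theorems, and Section 5 applies them. Section 6 gives lower bounds, and Section 7 concludes. The longer proofs are in the appendices.

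## 2 Preliminaries and Notations

The inputs $x_1,\dots,x_n$ are arbitrary, and $y\in\mathbb R^n$ is the label vector. Trained on $S\subset\{1,\dots,n\}$, KRR and LSSVM (without offset, as in [1]) minimize
$$\frac1{|S|}\sum_{i\in S}(y_i-f(x_i))^2+\lambda\|f\|_\kappa^2 .$$
With $K$ the kernel matrix, put
$$H_\rho=K(K+\rho I)^{-1},\qquad M_\rho=I-H_\rho .$$
If $K_{ii}\le1$, Jensen's inequality gives $(H_\rho)_{ii}\le1/(1+\rho)$.

In all statements about CV we assume $12\le t\le n$. A *$t$-split* is a partition into $t$ nonempty folds, each of size at most $\lceil2n/t\rceil$. Let $e^{\rm cv}_i$ be the residual at $i$ of the model trained without the fold of $i$. Let $e^{\rm loo}_i$ be the residual when only $i$ is removed. The two scores are
$$t\text{-CV}=\|e^{\rm cv}\|^2/n,\qquad \mathrm{LOO}=\|e^{\rm loo}\|^2/n .$$

Matrices are real and $\|\cdot\|$ is the operator norm. We write $X_{RS}$ for a submatrix, $X^\circ$ for $X$ with its diagonal set to zero, and $u_i$ for the $i$th coordinate vector. Note that $\|X^\circ\|\le2\|X\|$ in general, and $\|X^\circ\|\le\|X\|$ if $X\succeq0$. The letters $c,C$ denote positive absolute constants.

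We use three published facts.

**(F1)** [11, Corollary 1.5, in Gram form]. If $0\preceq N\preceq\beta I$ and all $N_{ii}\le\delta\beta$, there is a partition into at most $r$ parts $S$ with $\|N_{SS}\|\le\beta(r^{-1/2}+\delta^{1/2})^2$.

**(F2)** [11, Sections 3–5]. For $B_1,\dots,B_m\succeq0$, let
$$\mu[B_1,\dots,B_m](x)=\prod_i(1-\partial_{z_i})\det\Big(xI+\sum_iz_iB_i\Big)\Big|_{z=0}.$$

- This polynomial is monic, real-rooted and affine in each $B_i$. Its roots sum to $\sum_i\operatorname{tr}B_i$.
- If all $B_i$ have rank at most one, it is the characteristic polynomial of $\sum_iB_i$.
- If $\sum_iB_i=bI$ and all $\operatorname{tr}B_i\le b$, its roots are at most $4b$.
- If all convex combinations of some monic polynomials of equal degree are real-rooted, then one of these polynomials has largest root at most that of their average.

**(F3)** [17]. Suppose independent positive semidefinite $d\times d$ matrices have norm at most $b$, and the mean of their sum has norm at most $b$. For $v\ge e$, their sum has norm at least $vb$ with probability at most $d(e/v)^v$.

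## 3 Approximation of Leave-One-Out

**Definition 1.** *A split is $\eta$-faithful for a model if*
$$\|e^{\rm cv}-e^{\rm loo}\|\le\eta\|e^{\rm loo}\|\quad\text{for every }y\in\mathbb R^n .$$

For $\eta<1$, this places $t$-CV between $(1-\eta)^2\mathrm{LOO}$ and $(1+\eta)^2\mathrm{LOO}$. If it holds throughout a family of models, the minimizer of $t$-CV minimizes LOO up to the factor $(1+\eta)^2/(1-\eta)^2$.

**Definition 2.** *A partition $\varepsilon$-paves a symmetric matrix $X$ if $\|X^\circ_{AA}\|\le\varepsilon$ for every part $A$.*

Refinement preserves paving. Every partition into at most $\lfloor t/2\rfloor$ parts can be refined to a $t$-split: cutting its parts into pieces of size at most $\lceil2n/t\rceil$ requires at most $t$ pieces, and we may then cut further.

**Lemma 1.** *Suppose a $t$-split $\varepsilon$-paves $H=H_{(n-1)\lambda}$. Let $h=\max_iH_{ii}$ and $\varepsilon'=\varepsilon+8/\sqrt t$. If $\varepsilon'<1-h$, the split is $\eta$-faithful with $\eta=\varepsilon'/(1-h-\varepsilon')$.*

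**Proof.** The minimum of $\sum_i(y_i-f(x_i))^2+\rho\|f\|_\kappa^2$ is $y^\top M_\rho y$. Deleting a fold $A$ amounts to minimizing over $y_A$ as well, and the optimal $y_A$ is the vector of held-out predictions. This yields the deletion formula of [2], [3]:
$$(M_{\rho_A})_{AA}\,e^{\rm cv}_A=(M_{\rho_A}y)_A,\qquad \rho_A=(n-|A|)\lambda. \tag{1}$$
In particular $De^{\rm loo}=My$, where $M=I-H$ and $D$ is the diagonal of $M$.

We have $M_{\rho_A}=T_AM$, where $T_A$ is a function of $K$ with spectrum in $[\frac{n-|A|}{n-1},1]$. Hence $\|T_A-I\|\le4/t$.

Let $B$ be block diagonal with blocks $(M_{\rho_A})_{AA}$. Then $\|B-D\|\le\varepsilon+4/t$. Summing squared errors over the folds in (1) gives
$$\|Be^{\rm cv}-De^{\rm loo}\|\le\frac4{\sqrt t}\|My\|\le\frac4{\sqrt t}\|e^{\rm loo}\|.$$
Therefore $\|B(e^{\rm cv}-e^{\rm loo})\|\le\varepsilon'\|e^{\rm loo}\|$. Finally, $B\succeq(1-h-\varepsilon')I$. □

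**Theorem 1.** *Let $0<\alpha\le1$, and let $\kappa_1,\dots,\kappa_G$ be kernels with $\kappa_g(x_i,x_i)\le1$. Suppose that*
$$\eta:=C\sqrt{\frac{G}{\alpha^3t}}\le1 .$$
*Then there is a $t$-split, depending only on $\alpha$ and the kernel matrices, that is $\eta$-faithful for every $\kappa_g$ and every $\lambda\ge\alpha/n$.*

We prove this in Section 5.1.

**Remark 1.** Theorem 1 implies Anderson's paving statement for symmetric matrices, so a tool of the strength of [11] is unavoidable. Given a zero-diagonal symmetric contraction $X$, take $M=(3I+X)/4$, $K=M^{-1}-I$ and $\lambda=1/(n-1)$. Then $0\preceq K\preceq I$. As $y$ varies, $e^{\rm loo}$ ranges over $\mathbb R^n$. The estimates in Lemma 1 then show that an $\eta$-faithful split has $\|X_{AA}\|\le C(\eta+t^{-1/2})$.

## 4 Paving for General Families

### 4.1 Families with Bounded Rows

**Definition 3.** *A family $\mathcal F$ of symmetric matrices is $\theta$-bounded if there are countably many symmetric zero-diagonal matrices $Z_p$ with the following properties.*

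- *The weights $w_{ij}=\sum_pZ_p(i,j)^2$ satisfy $\sum_jw_{ij}\le\theta^2$ for every $i$.*
- *Every $X\in\mathcal F$ has $\|X^\circ\|\le\theta$, and $X^\circ=\sum_pc_pZ_p$ for some coefficients with $\sum_pc_p^2\le1$.*

A union of $G$ such families is $\theta\sqrt G$-bounded. Write $w(i,S)=\sum_{j\in S}w_{ij}$.

**Theorem 2.** *Let $\mathcal F$ be a $\theta$-bounded family of $n\times n$ matrices, and let $2\le t\le n$.*

*(a) Some partition into at most $t$ parts $(900\,\theta/\sqrt t)$-paves every member of $\mathcal F$.*

*(b) Start with $t$ empty parts and process $i=1,\dots,n$ in order. Put $i$ in a uniformly random part among those whose current contents $A$ satisfy $w(i,A)\le2\theta^2/t$. With probability at least $1-1/n$, the result $(C\theta\log^{3/2}n/\sqrt t)$-paves every member of $\mathcal F$.*

Appendix A contains the proof. Its main step is a coloring rule that forbids only a small fraction of the colors at each point. Many such rules can therefore be obeyed at once.

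### 4.2 Chains

A *chain* is a set of matrices $0\preceq Y\preceq I$, any two of which are comparable in the semidefinite order. Its members need not commute.

**Theorem 3.** *For every chain and every $t\ge1$, some partition into at most $t$ parts $(Ct^{-1/14})$-paves every member of the chain.*

Appendix B contains the proof. We have not optimized the exponent.

## 5 Fold Design for Specific Algorithms

### 5.1 KRR and LSSVM with Bounded Kernels

**Proof of Theorem 1.** Fix a kernel and put $T_{j,m}=H_{2^j}(I-H_{2^j})^m$ for integers $j$ and $m\ge1$. The resolvent expansion gives
$$H_\rho-H_{2^j}=\sum_{m\ge1}(1-\rho/2^j)^m\,T_{j,m}\qquad(2^{j-1}\le\rho\le2^j).$$
Telescoping over $j$, we obtain
$$H_\rho=\sum_{j:\,2^j\ge\rho}\ \sum_{m\ge1}s_j^m\,T_{j,m},\qquad\text{with }0\le s_j\le\tfrac12 .$$
Moreover $\|T_{j,m}u_i\|^2\le(H_{2^j})_{ii}\le2^{-j}$.

Let $\rho\ge\rho_0:=\alpha/2$, and use the matrices $2^{j/4-m/2}T^\circ_{j,m}$ with $2^j\ge\rho_0$. Their total weight in each row is at most $\sum_j2^{-j/2}\le4/\sqrt{\rho_0}$. The sum of the squared coefficients of $H_\rho^\circ$ obeys the same bound. After rescaling, $\{H_\rho:\rho\ge\rho_0\}$ is $(4/\sqrt{\rho_0})$-bounded.

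Apply Theorem 2(a) with $\lfloor t/2\rfloor$ parts to the union of the $G$ families, and refine to a $t$-split. If the constant in Theorem 1 is large enough, this split $\varepsilon$-paves all these matrices with
$$\varepsilon+8/\sqrt t\le\alpha\eta/6. \tag{2}$$
For $\lambda\ge\alpha/n$ we have $(n-1)\lambda\ge\rho_0$, and so $1-h\ge\alpha/3$. Lemma 1 completes the proof. □

### 5.2 Gaussian Kernels of All Bandwidths

Let $\kappa_\sigma(x,x')=\exp(-\|x-x'\|^2/2\sigma)$.

**Theorem 4.** *Let the inputs lie in a Euclidean space of any dimension. Let $0<\alpha\le1$, and suppose that*
$$\eta:=\frac{C\log t\,\log n}{\alpha\sqrt t}\le1 .$$
*Then one $t$-split is $\eta$-faithful for all $\sigma>0$ and all $\lambda\ge\alpha/n$.*

*If also $\eta\log^{3/2}n\le1$, a split that is $(\eta\log^{3/2}n)$-faithful for all these models can be found with probability at least $1-1/n$. Given the pairwise distances, this takes polynomially many real operations.*

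Appendix C contains the proof. It shows that each row of the hat matrix has bounded quadratic variation in $\sigma$.

### 5.3 Ordered Families of Models

Let model $\nu$ minimize $\sum_{i\in S}(y_i-f(x_i))^2+\Omega_\nu(f)$ over a finite-dimensional linear space of functions. Here $\Omega_\nu$ is a nonnegative quadratic form that does not depend on $S$. The full-sample fit is $H^\nu y$, with $0\preceq H^\nu\preceq I$.

Call the family *ordered* if the matrices $H^\nu$ form a chain; compare [18]. Examples are least squares on nested feature sets and the path of any fixed quadratic penalty.

**Theorem 5.** *Let $\varepsilon=Ct^{-1/14}$ and $h_\nu=\max_iH^\nu_{ii}$. For every ordered family, one $t$-split is $\varepsilon/(1-h_\nu-\varepsilon)$-faithful for all models with $h_\nu+\varepsilon<1$. The same holds for KRR with any fixed kernel, bounded or not, with $\nu=\lambda\in(0,\infty)$ and $H^\nu=H_{(n-1)\lambda}$.*

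**Proof.** Apply Theorem 3 with $\lfloor t/2\rfloor$ parts and refine. For KRR, use Lemma 1. For an ordered family, the derivation of (1) applies with $M=I-H^\nu$ on every fold. The rest of that proof is unchanged, with $T_A=I$. □

**Remark 2.** A condition on leverage is needed. Take $n=t+1$ and least squares over the vectors with coordinate sum zero. The LOO predictions are determined, but those on any fold with at least two points are not.

### 5.4 BIF Criterion

Let $\mathbb P_S$ and $\mathbb P_A$ be the empirical distributions of the whole sample and of a fold. The method of [1] expands the estimator along $(1-\epsilon)\mathbb P_S+\epsilon\mathbb P_A$. It evaluates the Taylor polynomial of order $r$ at $\epsilon=-b$, where $b=|A|/(n-|A|)$. Let $e^{(r)}$ be the resulting held-out residuals.

The error bound in [1] assumes that the BIFs of all orders share one bound. On designed folds no such hypothesis is needed.

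**Corollary 1.** *Take the split constructed for Theorem 1, any of its kernels, and $\lambda\ge\alpha/n$. Put $q=\frac1{1+n\lambda}+\frac{\alpha\eta}6$. Then $q\le1-\alpha/3$, and for all $y$ and $r\ge0$,*
$$\|e^{(r)}-e^{\rm cv}\|\le\frac6\alpha\,q^r\,\|M_{n\lambda}y\| .$$

**Proof.** The bound on $q$ follows from $1/(1+\alpha)\le1-\alpha/2$.

Write $\phi_i=\kappa(x_i,\cdot)$, $L=n\lambda I+\sum_i\phi_i\otimes\phi_i$ and $z=M_{n\lambda}y$. Let $v_i=1$ on $A$ and $v_i=-b$ elsewhere. At $\epsilon=-b\tau$, point $i$ has weight $(1-\tau v_i)/n$. The normal equations give
$$f_\tau-f_0=-\tau L^{-1/2}(I-\tau E)^{-1}g_A,$$
where
$$E=L^{-1/2}\Big(\sum_iv_i\,\phi_i\otimes\phi_i\Big)L^{-1/2},\qquad g_A=L^{-1/2}\sum_iv_iz_i\phi_i .$$

We have $-bI\preceq E\preceq\|(H_{n\lambda})_{AA}\|I$ and $b\le4/t$. Hence $\|E\|\le q$ by (2). At $\tau=1$, the Taylor remainder evaluated on $A$ has norm at most $q^r\|g_A\|/(1-q)$. Finally,
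$$\sum_A\|g_A\|^2\le(1+tb^2)\|z\|^2\le4\|z\|^2. \qquad\square$$

## 6 Lower Bounds

The next theorem shows that the rate is optimal, that random folds do not suffice, and that the result does not extend to all convex losses.

**Theorem 6.** *Let $\lambda=1/(n-1)$.*

*(a) For $t\ge C$ and $n\ge4t$, there is a kernel matrix with diagonal at most one such that every $t$-split admits labels with $t\text{-CV}\ge(1+c/\sqrt t)\,\mathrm{LOO}>0$.*

*(b) For even $n$ divisible by $t$, there is a kernel matrix with unit diagonal such that, with probability $1-O(t/n)$, a random equipartition admits labels with $t\text{-CV}=4\,\mathrm{LOO}>0$.*

*(c) Consider $\epsilon$-SVR with $0<\epsilon\le1/2$, validated with its own loss, and $K=\mathbf 1\mathbf 1^\top$. Every $t$-split with $t<n$ admits labels with zero LOO error and positive $t$-fold error.*

Appendix D contains the proof. In each part the labels are chosen after the split.

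## 7 Conclusion

For the square loss, bounded kernels and $\lambda\gtrsim1/n$, the number of folds needed to reproduce LOO depends on the accuracy and not on the sample size. One split serves all labels and the whole range of $\lambda$, at the optimal rate $t^{-1/2}$.

We leave open the best exponent for chains, whether the factor $\log n$ in Theorem 4 is needed, and whether the folds can always be made exactly equal in size.

## Appendix A: Proof of Theorem 2

Replace each $X\in\mathcal F$ by $X^\circ$. We first dominate the whole family on one block by a single matrix.

**Lemma 2.** *Suppose $\|X_{RS}\|\le\vartheta$ for all $X\in\mathcal F$. Then there is a matrix $N$ indexed by $R$ with*
$$X_{RS}X_{RS}^\top\preceq N\preceq2\vartheta^2I\quad(X\in\mathcal F),\qquad N_{ii}\le2w(i,S).$$

**Proof.** Let $N_0=\sum_p(Z_p)_{RS}(Z_p)_{RS}^\top$. Its diagonal entries are $w(i,S)$, and $X_{RS}X_{RS}^\top\preceq N_0$ by Cauchy–Schwarz.

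Split $x=x_1+x_2$ according to whether the eigenvalues of $N_0$ are at most $\vartheta^2$ or larger. Then
$$\|X_{RS}^\top x\|^2\le2x_1^\top N_0x_1+2\vartheta^2\|x_2\|^2 .$$
Take $N=2\min(N_0,\vartheta^2)$, defined by functional calculus. □

**Lemma 3.** *Let $N_1,\dots,N_t\succeq0$ be indexed by $R$, with $\|N_k\|\le\beta$ and $\sum_k(N_k)_{ii}\le\beta$ for all $i$. Let $0<\gamma\le1$, and color the points of $R$ one at a time. There is a rule that forbids fewer than $\gamma t$ colors at each step, such that every coloring obeying it has color classes $A_k$ with*
$$\|(N_k)_{A_kA_k}\|\le4\beta/(\gamma t).$$

**Proof.** We first check that the largest root of $\mu$ is monotone in each argument. Add $\tau\Delta$ to one argument, where $\Delta\succeq0$ is nonzero and $\tau\ge0$, and call the largest root $\xi(\tau)$. It is continuous, and it tends to infinity because the sum of the roots does.

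Suppose $\xi(\tau_1)<x<\xi(0)$. Then $\xi$ takes the value $x$ on both sides of $\tau_1$. The affine function $\tau\mapsto\mu(x)$ has two zeros and so vanishes identically. This contradicts $x>\xi(\tau_1)$, and monotonicity follows.

Let $v_{ik}$ be the vector $N_k^{1/2}u_i$, placed in the $k$th summand of $(\mathbb R^R)^t$. Put
$$B_i=\frac1{\gamma t}\sum_kv_{ik}v_{ik}^\top,\qquad b=\frac\beta{\gamma t}.$$
Then $\sum_iB_i\preceq bI$ and $\operatorname{tr}B_i\le b$. Append fixed rank-one matrices of trace at most $b$ to bring the sum to $bI$. By (F2), the largest root of $\mu$ is at most $4b$.

Giving point $i$ the color $k$ replaces $B_i$ by $v_{ik}v_{ik}^\top$. Forbid $k$ if this raises the largest root.

Suppose the forbidden set $\Gamma$ has size at least $\gamma t$. The average of $v_{ik}v_{ik}^\top$ over $\Gamma$ is then at most $B_i$, so substituting this average does not raise the root. By the last item of (F2), some $k\in\Gamma$ does not raise it either. This is a contradiction.

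At the end all arguments have rank at most one, so their sum has norm at most $4b$. The matrix $(N_k)_{A_kA_k}$ is the Gram matrix of the vectors $v_{ik}$ with $i\in A_k$, so it obeys the same bound. □

**Proof of (a).** Call a set $V$ *$\vartheta$-good* if $w(i,V)\le\vartheta^2$ for all $i\in V$ and $\|X_{VV}\|\le\vartheta$ for all $X\in\mathcal F$. The full index set is $\theta$-good.

A $\vartheta$-good set splits into at most $1024$ sets that are $\vartheta/2$-good. To see this, divide it into $32$ possibly empty parts with the least total internal weight. Moving one point cannot reduce that weight, so $w(i,S)\le\vartheta^2/32$ for each point $i$ and its own part $S$. Apply Lemma 2 with $R=S$, and then (F1) with $r=32$. Each resulting piece $S'$ has
$$\|X_{S'S}\|^2\le2\vartheta^2\big(2/\sqrt{32}\big)^2=\vartheta^2/4 .$$

Iterate to obtain a tree whose sets at depth $d$ are $2^{-d}\theta$-good. Stop at a depth $d_*$ with $2^{-d_*}\le t^{-1/2}$. Order the children of every node, and color the points in depth-first order.

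Let $R$ be a child of a node at depth $d$, and let $S_R$ be the union of its earlier siblings. When we reach $R$, the set $S_R$ is already colored. Lemma 2 supplies a matrix $N_k$ for the rows $R$ and the columns $S_R\cap A_k$. These matrices satisfy Lemma 3 with $\beta=2\cdot4^{-d}\theta^2$. Run its rule on $R$ with $\gamma=2^{-d-1}$.

Each point is subject to one rule per depth. Together these rules forbid fewer than $t$ colors, so we can obey all of them. The outcome satisfies
$$\|X_{R\cap A_k,\;S_R\cap A_k}\|\le4\cdot2^{-d/2}\theta/\sqrt t .$$

Fix $k$. Let $Y_d$ consist of the entries of $X_{A_kA_k}$ that lie in these blocks, for parents at depth $d$. It is block diagonal over the parents, and each block stacks at most $1024$ of the matrices above. Thus $\|Y_d\|\le128\cdot2^{-d/2}\theta/\sqrt t$.

The matrix $X_{A_kA_k}$ equals $\sum_{d<d_*}(Y_d+Y_d^\top)$ plus its blocks inside the leaves. Its norm is therefore at most
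$$\Big(\frac{256}{1-2^{-1/2}}+1\Big)\frac\theta{\sqrt t}\le\frac{900\,\theta}{\sqrt t}. \qquad\square$$

**Proof of (b).** At least half of the parts are allowed at each step. Each is therefore chosen with conditional probability at most $2/t$.

Bisect $\{1,\dots,n\}$ recursively into intervals. Take siblings $S,R$ with $S$ first, fix $k$, and condition on all choices made before $R$. Let $N$ be given by Lemma 2 for the rows $R$ and columns $S\cap A_k$, with $\vartheta=\theta$.

A point $i\in R$ can join $A_k$ only if $N_{ii}\le4\theta^2/t$. We can couple $R\cap A_k$ inside a set that contains each such point independently with probability $2/t$. Apply (F3) to the selected matrices $N^{1/2}u_iu_i^\top N^{1/2}$, with $b=4\theta^2/t$. With probability at least $1-n^{-3}$,
$$\|X_{R\cap A_k,\;S\cap A_k}\|^2\le C\theta^2(\log n)/t\qquad\text{for all }X\in\mathcal F .$$

Take a union bound over fewer than $n$ sibling pairs and at most $n$ colors. Blocks on one level have disjoint rows and disjoint columns. Summing over the $\lceil\log_2n\rceil$ levels and their transposes proves the claim. □

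## Appendix B: Proof of Theorem 3

We use an elementary case of Cuculescu's inequality [16].

**Lemma 4.** *Let $Q_1\preceq Q_2\preceq\cdots$ be finitely many orthogonal projections, let $N\succeq0$, and let $\zeta>0$. There is a subspace $F$ of dimension at most $\operatorname{tr}N/\zeta$ such that*
$$z^\top Q_sNQ_sz\le\zeta\|z\|^2\qquad\text{for all }z\perp F\text{ and all }s .$$

**Proof.** Start with $F=\{0\}$ and go through $s$ in increasing order. As long as the range of $Q_s$ contains a unit vector $v\perp F$ with $v^\top Nv>\zeta$, add it to $F$. The added vectors are orthonormal, so there are at most $\operatorname{tr}N/\zeta$ of them.

Those added up to stage $s$ lie in the range of $Q_s$. If $z\perp F$, then $Q_sz$ is orthogonal to all of them, and the stopping condition gives the bound. □

There are only finitely many partitions, so it suffices to treat a finite chain $0=Y_0\preceq\dots\preceq Y_\ell=I$. Stack the matrices $(Y_s-Y_{s-1})^{1/2}$ to form an isometry $U$, and let $Q_s$ project onto its first $s$ blocks. Then $Y_s=U^\top Q_sU$.

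Fix $0<\varepsilon<1/2$. Let $L$ be the least integer with $2^{-L/4}\le\varepsilon/12$, and put
$$m=\Big\lceil\frac{3(2L+1)}\varepsilon\Big\rceil,\qquad \delta=\frac{\varepsilon^2}{16(L+1)2^L},\qquad r=\Big\lceil\frac{128m^5}\delta\Big\rceil .$$
Then $r=O(\varepsilon^{-11}L^6)=O(\varepsilon^{-12})$.

**Step 1: paving outside small subspaces.** We find a partition into at most $r$ parts with the following property. For every subset $T$ of a part, there is a subspace $F_T\subset\mathbb R^T$ of dimension at most $\delta|T|$ such that
$$|x^\top Y_s^\circ x|\le\frac3m\|x\|^2\qquad(x\in\mathbb R^T,\ x\perp F_T,\ \text{all }s). \tag{3}$$

For $1\le a\le m$, define
$$a_i(s)=\max\{1,\lceil mY_s(i,i)\rceil\},\qquad s_i(a)=\max\{s:Y_s(i,i)\le a/m\},$$
and let $v_{ia}=Q_{s_i(a)}Uu_i$. Let $\Gamma$ be the Gram matrix of the vectors $v_{ia}$, with every entry for which $i=j$ set to zero.

Given $x$ and $s$, put $z_{ia}=x_i\mathbf 1\{a=a_i(s)\}$, so that $\|z\|=\|x\|$. Since $s\le s_i(a_i(s))$, we have $Q_sUx=Q_s\sum_{i,a}z_{ia}v_{ia}$. Also $\|v_{i,a_i(s)}\|^2\le Y_s(i,i)+1/m$. It follows that
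$$x^\top Y_s^\circ x\le\|x\|^2/m+z^\top\Gamma z. \tag{4}$$

For $i\ne j$, the entry $\Gamma(ia,jb)$ equals either $Y_{s_i(a)}(i,j)$ or $Y_{s_j(b)}(i,j)$. Each row of each $Y_s$ has norm at most one. Hence the symmetric weights $\omega_{ij}=\sum_{a,b}\Gamma(ia,jb)^2$ satisfy
$$\sum_{i,j\in T}\omega_{ij}\le2m^2|T|\qquad\text{for every set }T .$$
Add to them the corresponding weights of the reversed chain $I-Y_s$. The bound becomes $4m^2|T|$.

By repeatedly removing a point of least weighted degree, order the points so that each has total weight at most $4m^2$ to its predecessors. Assign them greedily to $r$ parts, so that each has weight at most $4m^2/r$ to the predecessors in its own part. For $T$ inside a part, the restriction $\Gamma_T$ then has squared Frobenius norm at most $8m^2|T|/r$.

Let $N$ be the spectral part of $\Gamma_T$ with eigenvalues above $1/m$. Then
$$\Gamma_T\preceq I/m+N,\qquad\operatorname{tr}N\le8m^3|T|/r .$$

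Define $(Jx)_{ia}=x_i$, so that $\|Jx\|^2=m\|x\|^2$. We have $z=(Q_s'-Q_s'')Jx$, where $Q_s'$ and $Q_s''$ project onto the coordinates with $a\le a_i(s)$ and $a<a_i(s)$, respectively. Both projections increase with $s$.

Apply Lemma 4 to each of these two families with $\zeta=1/(4m^2)$, and map the two subspaces by $J^\top$. This gives a subspace of dimension at most $64m^5|T|/r$. For $x$ orthogonal to it, $z^\top Nz\le\|x\|^2/m$ for all $s$.

With (4), this proves the upper bound in (3). The reversed chain gives the lower bound, and the total dimension is at most $\delta|T|$.

**Step 2: one exceptional matrix with small diagonal.** Fix a part $V$. Let $\mathcal K$ be the set of matrices $0\preceq\Pi\preceq I$ on $\mathbb R^V$ such that
$$\pm(Y_s^\circ)_{VV}\preceq3\varepsilon I+\frac2\varepsilon\Pi\qquad\text{for all }s. \tag{5}$$
We claim that some $\Pi\in\mathcal K$ has all diagonal entries at most $\varepsilon^2$.

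The set $\mathcal K$ is convex and compact, and it contains $I$. By the minimax theorem and continuity, it is enough to treat each strictly positive probability vector $d$ and find $\Pi\in\mathcal K$ with $\sum_id_i\Pi_{ii}\le\varepsilon^2$.

For $b\ge0$, let $T_b=\{i\in V:2^{-b-1}<d_i\le2^{-b}\}$. Then $\sum_b2^{-b}|T_b|\le2$. Let $F_b\subset\mathbb R^{T_b}$ be spanned by the following contributions.

- *Near pairs, $b\le b'\le b+L$.* Put the coordinate projections of $F_{T_b\cup T_{b'}}$ into $F_b$ and $F_{b'}$.
- *Far pairs, $b'>b+L$.* Apply Lemma 4 to $(Q_s)$, with $N=UP_{T_b}U^\top$ and $\zeta=2^{-(b'-b)/2}$. Here $P_T$ is the coordinate projection. Put the image of the resulting subspace under $P_{T_{b'}}U^\top$ into $F_{b'}$. This adds at most $2^{(b'-b)/2}|T_b|$ dimensions. It ensures that $\|P_{T_b}Y_sx\|\le2^{-(b'-b)/4}\|x\|$ for all $x\in\mathbb R^{T_{b'}}$ orthogonal to $F_{b'}$.

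Let $\Pi$ be the projection onto $\bigoplus_bF_b$. The $(b,b')$ block of $(I-\Pi)(Y_s^\circ)_{VV}(I-\Pi)$ has norm at most $3/m$ for near pairs, by (3). For far pairs its norm is at most $2^{-|b-b'|/4}$. The whole matrix therefore has norm at most
$$\frac{3(2L+1)}m+2\sum_{k>L}2^{-k/4}\le2\varepsilon .$$

Write $x_2=\Pi x$ and $x_1=x-x_2$. Since $\|Y_s^\circ\|\le1$,
$$|x^\top Y_s^\circ x|\le2\varepsilon\|x_1\|^2+2\|x_1\|\|x_2\|+\|x_2\|^2\le3\varepsilon\|x\|^2+\frac2\varepsilon\|x_2\|^2 .$$
Thus $\Pi\in\mathcal K$.

It remains to bound $\sum_id_i\Pi_{ii}\le\sum_b2^{-b}\dim F_b$. A near pair contributes at most $2\delta2^L(2^{-b}|T_b|+2^{-b'}|T_{b'}|)$. A far pair contributes at most $2^{-(b'-b)/2}\,2^{-b}|T_b|$. The total is at most
$$8(L+1)2^L\delta+2\sum_{k>L}2^{-k/2}\le\varepsilon^2 .$$
This proves the claim.

**Step 3: removing the exceptional matrix.** Apply (F1) to the matrix $\Pi$ of the claim. It splits $V$ into at most $\lceil\varepsilon^{-2}\rceil$ sets $A$ with $\|\Pi_{AA}\|\le4\varepsilon^2$. By (5), $\|(Y_s^\circ)_{AA}\|\le11\varepsilon$ for all $s$.

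We have used $O(\varepsilon^{-14})$ parts in total. Choose $\varepsilon=Ct^{-1/14}$. If this is at least $1/2$, the theorem follows from $\|Y_s^\circ\|\le1$. □

## Appendix C: Proof of Theorem 4

**Lemma 5.** *Fix $\rho>0$ and $\sigma<\sigma'$. Let $M$ and $M'$ be the matrices $M_\rho$ for $\kappa_\sigma$ and $\kappa_{\sigma'}$. Then, for every $i$,*
$$\|(M-M')u_i\|^2\le6(M'_{ii}-M_{ii}).$$

**Proof.** Translate the inputs so that $x_i=0$. Expanding the exponential gives
$$J_\sigma(v):=v^\top M^{-1}v=\|v\|^2+\frac1\rho\sum_{k\ge0}\frac1{\sigma^kk!}\Big\|\sum_jv_je^{-\|x_j\|^2/2\sigma}x_j^{\otimes k}\Big\|^2 .$$
Put $p=M_{ii}$. Subject to $v_i=1$, the minimum of $J_\sigma$ is $1/p$, attained at $v=Mu_i/p$. Define $p'$ and $v'$ in the same way for $\sigma'$.

Let $\tilde v_j=v_j\exp\big(-\tfrac12\|x_j\|^2(1/\sigma-1/\sigma')\big)$. Then $\tilde v_i=1$. Each term of the series in $J_{\sigma'}(\tilde v)$ is at most the corresponding term in $J_\sigma(v)$. Each coordinate has been multiplied by a number in $[0,1]$, so $\|v\|^2-\|\tilde v\|^2\ge\|v-\tilde v\|^2$.

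Together with the strong convexity of $J_{\sigma'}$, this gives
$$\frac1{p'}+\|\tilde v-v'\|^2\le J_{\sigma'}(\tilde v)\le\frac1p-\|v-\tilde v\|^2 .$$
Hence $p\le p'$ and $\|v-v'\|^2\le2(1/p-1/p')$. Since $\|v'\|^2\le1/p'$,
$$\|pv-p'v'\|\le p\|v-v'\|+(p'-p)\|v'\|\le(\sqrt2+1)\sqrt{p'-p}. \qquad\square$$

The hypothesis $\eta\le1$ gives $1/\alpha\le\sqrt t$. We must pave $H_\rho(\sigma)$ for all $\sigma>0$ and $\rho\ge\alpha/2$.

It suffices to treat $\rho\le t$. For larger $\rho$ we have $0\preceq H_\rho\preceq H_t$, and $H_t$ has diagonal at most $1/t$. An $\varepsilon$-paving of $H_t$ is therefore an $(\varepsilon+1/t)$-paving of $H_\rho$.

*Bandwidths.* Let $\sigma_0<\dots<\sigma_\ell$ consist of $1$ and all values at which a nonconstant kernel entry is a multiple of $n^{-4}$. Each entry is monotone in $\sigma$, so $\ell\le n^6$. Every kernel matrix is within $n^{-3}$ in norm of one on this grid. Moving to that grid point changes $H_\rho$ by at most $n^{-3}/\rho=O(1/t)$.

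*Regularization.* Cover $[\alpha/2,t]$ by $O(\log t)$ intervals $[s/2,s]$. On each, interpolate in $\rho$ at $m=\lceil\log_2t\rceil$ Chebyshev nodes $\rho_b$. For $x\ge0$, the interpolation error for $x/(x+\rho)$ is
$$\frac x{x+\rho}\prod_b\frac{|\rho-\rho_b|}{x+\rho_b}\le2\cdot4^{-m}.$$
So $H_\rho$ is within $O(1/t)$ of $\sum_bl_b(\rho)H_{\rho_b}$, where the $l_b$ are the Lagrange polynomials. Discrete orthogonality of the Chebyshev polynomials gives $\sum_bl_b(\rho)^2\le2$.

*Row weights.* Let $L=\lceil\log_2(\ell+2)\rceil=O(\log n)$. For each node $\rho_b$, take the matrix $H_{\rho_b}(\sigma_0)$ and all dyadic increments
$$H_{\rho_b}(\sigma_{(j+1)2^k})-H_{\rho_b}(\sigma_{j2^k}),\qquad 0\le k<L,\quad (j+1)2^k\le\ell .$$
By Lemma 5 and telescoping, the increments on one level $k$ have total weight at most $6$ in each row. Every $H_{\rho_b}(\sigma_j)$ is a sum of at most $L+1$ of the listed matrices.

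Over all nodes, the row weights are thus $O(L\log^2t)$. The squared coefficients of each interpolant sum to at most $2(L+1)$, and its norm is $O(1)$. The interpolants therefore form an $O(\log t\log n)$-bounded family.

Theorem 2(a) with $\lfloor t/2\rfloor$ parts, followed by Lemma 1 with $1-h\ge\alpha/3$, proves the first assertion. The listed matrices are explicit and polynomially many, so Theorem 2(b) proves the second. □

## Appendix D: Proof of Theorem 6

**(a)** Choose $m=4^k$ with $t<m\le4t$. Let $W$ be the $k$th tensor power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^\top-I$. It is symmetric and orthogonal, has constant diagonal, and has entries $\pm m^{-1/2}$.

Take the projection $K=\frac12(I+W)\oplus0$. Then $M_\rho=I-K/(1+\rho)$. On the first $m$ points, $M=M_1$ has a constant diagonal $d\le1$ and off-diagonal entries of size at least $1/(8\sqrt t)$.

Some fold contains two of these points. Let $A'$ be its intersection with the first $m$ points. By interlacing, $M^\circ_{A'A'}$ has an eigenvalue $-\xi\le-1/(8\sqrt t)$. Let $v$ be a corresponding unit eigenvector, extended by zeros, and set $y=dM^{-1}v$. Then $e^{\rm loo}=v$ and $\|y\|\le2$.

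For each fold, $M_{\rho_A}-M$ is $K$ times a scalar of size $O(1/t)$, and $M_{\rho_A}\succeq I/3$. So (1) gives
$$e^{\rm cv}=\frac d{d-\xi}\,v+O(1/t)$$
in Euclidean norm. Hence $\|e^{\rm cv}\|\ge1+\xi-O(1/t)$, which proves the claim for large $t$.

**(b)** Let $K$ be a direct sum of $n/2$ all-ones blocks of size two. Put $l=n/t$; we may assume $l\ge2$.

A given pair shares a fold with probability $p=(l-1)/(n-1)$. Conditional on this, another pair shares a fold with probability
$$\frac{n(l-1)-4l+6}{(n-2)(n-3)}\le(1+O(1/n))\,p .$$
By Chebyshev's inequality, some pair shares a fold with probability $1-O(1/l)$.

Label that pair $1$ and all other points $0$. The two LOO residuals of the pair are $1/2$, and its two $t$-fold residuals are $1$. All other residuals vanish.

**(c)** Every predictor is a constant $f$ on the sample, with penalty $\lambda f^2$. Give the label $2\epsilon$ to two points in one fold, and the label $0$ to all others.

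Each LOO training set contains at least one of these two points. Since $2\epsilon\le1$, its minimizer is $f=\epsilon$, which has zero $\epsilon$-insensitive loss at every point. When their common fold is removed, the minimizer is $f=0$, which has loss $\epsilon$ at both. □

## References

[1] Y. Liu, S. Liao, S. Jiang, L. Ding, H. Lin, and W. Wang, "Fast cross-validation for kernel-based algorithms," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, no. 5, 2020.

[2] S. An, W. Liu, and S. Venkatesh, "Fast cross-validation algorithms for least squares support vector machine and kernel ridge regression," *Pattern Recognit.*, vol. 40, no. 8, 2007.

[3] T. Pahikkala, J. Boberg, and T. Salakoski, "Fast n-fold cross-validation for regularized least-squares," in *Proc. 9th Scandinavian Conf. Artif. Intell.*, 2006.

[4] A. Wilson, M. Kasy, and L. Mackey, "Approximate cross-validation: Guarantees for model assessment and selection," arXiv:2003.00617.

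[5] P. Nobel, D. LeJeune, and E. J. Candès, "RandALO: Out-of-sample risk estimation in no time flat," arXiv:2409.09781.

[6] A. Aghbalou, F. Portier, and A. Sabourin, "On the bias of K-fold cross validation with stable learners," arXiv:2202.10211.

[7] I. Nachum, R. Urbanke, and T. Weinberger, "Minimax limits of k-fold cross-validation via majority," arXiv:2605.25859.

[8] A. Vakayil and V. R. Joseph, "Data twinning," *Stat. Anal. Data Min.*, vol. 15, 2022.

[9] I. Gradina, "Fold design for cross-fitting on networks and panels," arXiv:2612.01764.

[10] J. Anderson, "Extensions, restrictions, and representations of states on C*-algebras," *Trans. Amer. Math. Soc.*, vol. 249, 1979.

[11] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. Math.*, vol. 182, 2015.

[12] M. Ravichandran and N. Srivastava, "Asymptotically optimal multi-paving," *Int. Math. Res. Not.*, 2021.

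[13] K. Berman, H. Halpern, V. Kaftal, and G. Weiss, "Matrix norm inequalities and the relative Dixmier property," *Integral Equations Operator Theory*, vol. 11, 1988.

[14] M. Bownik, "Selector form of Weaver's conjecture and frame sparsification," arXiv preprint, 2024.

[15] S. Popa and S. Vaes, "Paving over arbitrary MASAs in von Neumann algebras," *Anal. PDE*, vol. 8, 2015.

[16] I. Cuculescu, "Martingales on von Neumann algebras," *J. Multivariate Anal.*, vol. 1, 1971.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[18] A. Kneip, "Ordered linear smoothers," *Ann. Statist.*, vol. 22, 1994.
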